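# Kolmogorov's Formula with Finitely Many Linear Pieces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kolmogorov's theorem writes every continuous function exactly as a two-layer Kolmogorov Arnold Network (KAN) whose width depends only on the number of inputs. We ask whether this survives when the target is a ReLU network and every univariate function must have finitely many linear pieces. For two inputs it does, generically. In every ReLU architecture, of any depth and width, an open and dense set of parameters gives functions that equal, on the unit square, a two-layer piecewise linear KAN of width 1585. Genericity cannot be dropped, and for three or more inputs no such bound exists.

## 1 INTRODUCTION

KANs (Liu et al., 2024) take their name from a theorem with three striking features: the representation is exact, it has two layers, and its width does not depend on the target. Its univariate functions, however, come from an infinite limiting process. A KAN that can be stored has finitely many knots, and it is natural to ask whether the theorem says anything about such networks.

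Schoots et al. (2025) provide a setting in which this question is precise. They show that piecewise linear KANs and ReLU networks compute the same functions, and they ask how small a KAN for a given function can be. Their conversion keeps the depth and width of the ReLU network. Kolmogorov's theorem suggests that two layers and a constant width might do.

We determine the input dimensions in which this is generically true. Our main result (Theorem 3) is that, for an open and dense set of parameters in any architecture, a ReLU network $f$ with two inputs satisfies

$$f(x,y)=\sum_{q=1}^{1585}\Phi_q\big(\phi_q(x)+\psi_q(y)\big)\qquad\text{for all }(x,y)\in[0,1]^2,$$

where all the univariate functions are continuous and have finitely many linear pieces.

The proof identifies what the width measures. For every piecewise linear function on the square, the least width agrees up to a constant factor with a covering number for the slopes of its creases (Section 4). Lining up the creases along the axes can make this number large. We show that, for rational creases, an arbitrarily small linear change of coordinates removes every such obstruction (Section 5). The width is then of the order of the largest number of crease lines meeting at a point (Theorem 4).

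With three or more inputs the picture reverses. On an open set of networks with one hidden layer, the width given by Schoots et al. is exactly optimal among two-layer KANs, however many knots are allowed (Theorem 5).

In what follows, *piecewise linear* (PL) always means continuous with finitely many affine pieces.

## 2 RELATED WORKS

The superposition theorem is due to Kolmogorov (1957), following Arnold (1957). Its inner functions can be Lipschitz (Fridman, 1967; Kahane, 1975; Actor and Knepley, 2017), but no fixed family of continuously differentiable inner functions works (Vitushkin and Henkin, 1967). Girosi and Poggio (1989) argued from this irregularity that the theorem is irrelevant to networks. Finite truncations of the construction give approximation bounds for ReLU networks (Montanelli and Yang, 2020; He, 2023), but not exact identities.

Exact conversions between KANs and feedforward networks appear in Wang et al. (2025), Schoots et al. (2025) and Su and Liu (2026). Two hidden ReLU layers represent every PL function (Brunck et al., 2026; Zimmermann, 2026), so three KAN layers do too. Size bounds at this depth are known in the plane (Zanotti, 2025) and for finite elements (Hu et al., 2026). One can instead fix the width and let the depth grow (DeVore et al., 2021). In all these results the number of nodes grows with the target, and for ReLU networks the removal of a single layer can cost exponential width (Safran, 2026). We know of no earlier result that puts networks of arbitrary size into Kolmogorov's two-layer form with bounded width and finitely many knots.

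Our proof borrows three ideas. Giving separated cells disjoint ranges of an outer function is Kolmogorov's device. Paths that alternate between horizontal and vertical steps go back to Diliberto and Straus (1951), and we describe them in the language of gain graphs (Zaslavsky, 1989). Lemma 3 is a version of the orthogonal marker regions of Gao and Jackson (2015).

## 3 BACKGROUND

**Kolmogorov's theorem** states that every continuous function on $[0,1]^n$ is a sum of $2n+1$ functions of the form $\Phi(\sum_p\phi_p(x_p))$, with $\Phi$ and the $\phi_p$ continuous. We study the finite analogue.

**Definition 1.** A *term* is a function $\Phi(\sum_{p=1}^n\phi_p(x_p))$ in which $\Phi$ and all $\phi_p$ are PL. The *Kolmogorov width* $K(f)$ is the least number of terms whose sum equals $f$ on $[0,1]^n$.

Thus $K(f)$ is the least hidden width of a two-layer PL KAN computing $f$. A ReLU network with one hidden layer of $N$ neurons has $K(f)\le N$ (Schoots et al., 2025, Theorem 1). A PL function $\phi(x)+\psi(y)$ is called **separable** and costs one term.

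**Definition 2.** Let $f$ be a PL function of two variables, affine on the cells of a polygonal subdivision. A *crease* is an edge across which the gradient of $f$ changes. It is *oblique* if it is parallel to neither axis. The *valence* of $f$ is the largest number of distinct lines spanned by creases that contain a common point.

A **step function** on $\mathbb R$ is locally constant except at finitely many points of each bounded interval. For a vector $s$ of $J$ nonzero reals and $g\in\mathbb Z^J$, we write $s^g=\prod_j s_j^{g_j}$.

In a **gain graph**, every edge has a direction and a *class* $j\in\{1,\dots,J\}$. Traversing the edge forwards has gain $e_j\in\mathbb Z^J$, and traversing it backwards has gain $-e_j$. The gain of a walk is the sum over its steps. A walk is *monotone* if no class is traversed in both directions, or equivalently if its length is the $\ell_1$ norm of its gain. A *potential* is a map $h$ from the vertices to $\mathbb Z^J$. It *fits* an edge $z\to z'$ of class $j$ if $h(z')-h(z)=e_j$.

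## 4 CONVERTING CREASES TO TERMS

We begin with an example. Writing $x_+=\max(x,0)$, we have

$$\max(0,x,y)=y_++(x_+-y_+)_+ .$$

The crease along $x=y$ stops at the origin because the inner functions become constant there. A term can therefore produce an oblique crease confined to one cell of a grid. We first show that boundedly many terms can do this in all cells at once, and then characterize the width.

### 4.1 Many cells, few terms

Fix grids $0=x_0<\dots<x_M=1$ and $0=y_0<\dots<y_M=1$, and put $x_{M+1}=y_{M+1}=2$. Let $\delta>0$ be smaller than every grid spacing. Consider

$$F(x,y)=\sum_{i,j=1}^M\Phi_{ij}\big(u_i(x)+w_j(y)\big),\tag{1}$$

where all the univariate functions are PL.

**Lemma 1.** *Suppose there are constants $A,B$ such that each $u_i$ equals $0$ to the left of $x_{i-1}$ and $A$ to the right of $x_i+\delta$, and each $w_j$ equals $0$ to the left of $y_{j-1}$ and $B$ to the right of $y_j+\delta$. Then on the unit square $F$ is a sum of 36 terms and a separable function.*

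*Proof.* Choose $u_{M+1},w_{M+1}$ with the same properties. Both vanish on $[0,1]$. For $1\le i,j\le M$ put

$$\Psi_{ij}=\sum_{i'\le i,\ j'\le j}\Phi_{i'j'},\qquad D_{ij}=\sum_{a,b\in\{0,1\}}(-1)^{a+b}\,\Psi_{ij}(u_{i+a}+w_{j+b}).$$

By summation by parts, $\sum D_{ij}$ equals $F$ plus summands that involve $u_{M+1}$ or $w_{M+1}$. These summands are univariate on the square.

The function $D_{ij}$ vanishes outside $I_i\times I'_j$, where $I_i=[x_{i-1},x_{i+1}+\delta]$ and $I'_j=[y_{j-1},y_{j+1}+\delta]$. Fix the residues of $i$ and $j$ modulo 3. The intervals $I_i$ are then disjoint, as are the $I'_j$.

For $a\in\{0,1\}$ define $\phi_a=\alpha_i+u_{i+a}$ on $I_i$, with constants $\alpha_i$ to be chosen. The functions $\phi_0,\phi_1$ agree at the endpoints of each $I_i$, so they have PL extensions that agree outside these intervals. Define $\psi_b=\alpha'_j+w_{j+b}$ on $I'_j$ and extend in the same way.

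Choose the constants so that the sums $\alpha_i+\alpha'_j$ are far apart. Since all $u_i,w_j$ are bounded, a single PL function $\Psi$ satisfies $\Psi(\alpha_i+\alpha_j'+z)=\Psi_{ij}(z)$ for all arguments $z$ that occur. The four-term sum

$$\sum_{a,b\in\{0,1\}}(-1)^{a+b}\,\Psi\big(\phi_a(x)+\psi_b(y)\big)$$

equals $D_{ij}$ on each $I_i\times I'_j$ and vanishes elsewhere. There are nine pairs of residues. ∎

**Lemma 2.** *Suppose that each $u_i$ is constant on either side of $[x_{i-1},x_i]$, and each $w_j$ is constant on either side of $[y_{j-1},y_j]$. Then on the unit square $F$ is a sum of 144 terms and a separable function.*

*Proof.* After shifting the arguments of the $\Phi_{ij}$, we may assume that $u_i$ starts at $0$. Call its final value $c_i$. Choose $L$ so that every $\Phi_{ij}$ is affine on $[L+\min w_j,\infty)$, with slope $\lambda_{ij}$, and put $A=L+\max_i|c_i|$.

Let $r_i$ rise linearly from 0 to 1 on the first half of $[x_i,x_i+\delta]$, and let $r_i'$ do so on the second half. Both are constant on either side of their rise. Set

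$$u_i^+=u_i+(L-c_i)r_i+(A-L)r_i',\qquad u_i^-=(L-c_i)r_i+(A-L+c_i)r_i'.$$

Both functions start at $0$ and end at $A$. Moreover,

$$\Phi_{ij}(u_i+w_j)=\Phi_{ij}(u_i^++w_j)-\Phi_{ij}(c_i+u_i^-+w_j)+\Phi_{ij}(c_i+w_j)+\lambda_{ij}c_ir_i'.$$

We check this on three ranges.

- For $x\le x_i$, we have $u_i^+=u_i$ and $u_i^-=r_i'=0$.
- For $x_i\le x\le x_i+\delta/2$, we have $u_i=c_i$, $u_i^+=c_i+u_i^-$ and $r_i'=0$.
- For larger $x$, we have $u_i=c_i$. Both $u_i^+$ and $c_i+u_i^-$ are at least $L$, and the second minus the first is $c_ir_i'$.

Up to a separable function, $F$ is therefore a sum of two functions of the form (1) whose inner functions of $x$ satisfy the hypothesis of Lemma 1. This step used only that the $w_j$ are bounded, so we can repeat it in the variable $y$. We obtain four functions to which Lemma 1 applies. ∎

### 4.2 The width is determined by the slopes

**Definition 3.** A *chart* is a pair $(a,b)$ of nowhere vanishing real step functions. It *fits* a point $(x,y)$ of a crease of slope $s$ if $a(x)=s\,b(y)$. For a PL function $f$ on $[0,1]^2$, let $\chi(f)$ be the least number of charts that together fit all but finitely many points of every oblique crease.

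This number is finite, since one constant chart per slope suffices.

**Theorem 1.** *Every PL function $f$ on $[0,1]^2$ satisfies*

$$\chi(f)\le K(f)\le144\,\chi(f)+1.$$

*Proof.* Take a representation of $f$ with $K(f)$ terms. At all but finitely many points of an oblique crease of slope $s$, every inner function is locally affine. Near such a point, some term must bend along the crease. For this term $(\phi',\psi')\ne(0,0)$ and $\phi'+s\psi'=0$, so both derivatives are nonzero. The pairs $(\phi',-\psi')$, with zero or undefined values replaced by 1, are the required charts.

Conversely, take $\chi(f)$ charts $(a^c,b^c)$. Choose grids that contain their discontinuities and the coordinates of all vertices of a subdivision for $f$. In the open cell $(i,j)$, chart $c$ has a constant value $(a^c_i,b^c_j)$, and the creases are disjoint chords crossing the whole cell.

On this cell $f$ is an affine function plus, for each chord, a multiple of the distance to its line. Chords parallel to an axis contribute separable functions. A chord fitted by chart $c$ contributes a PL function of $a^c_ix-b^c_jy$. Hence on the closed cell

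$$f(x,y)=\sum_c\Phi^c_{ij}(a_i^cx-b_j^cy)+\text{a separable function}.$$

Let $\pi_i(x)$ be the point of $[x_{i-1},x_i]$ nearest to $x$, and define $\pi'_j(y)$ likewise. Every univariate $g$ satisfies $\sum_i g(\pi_i(x))=g(x)+\sum_{0<i<M}g(x_i)$ on $[0,1]$. Using this in both variables shows that $f$ differs from $\sum_{ij}f(\pi_i(x),\pi'_j(y))$ by a separable function. So, up to a separable function,

$$f(x,y)=\sum_c\sum_{i,j}\Phi^c_{ij}\big(a_i^c\pi_i(x)-b_j^c\pi'_j(y)\big).$$

Apply Lemma 2 for each $c$, and collect all separable functions in one term. ∎

### 4.3 Aligned creases force a large width

**Proposition 1.** *For every $M$ there is a ReLU network $f$ with two inputs, rational weights, one hidden layer of $M^2$ neurons and valence at most 2, such that $K(f)>M/2$.*

*Proof.* Take an $M\times M$ grid of rational points $(x_i,y_j)$ in the open square. Through each draw a line whose slope $s_{ij}$ is a new prime number. Choosing the slopes one at a time, we can make each line avoid the other grid points and all earlier crossings. Let $f$ be a sum of ReLU functions with these creases.

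Take $\chi(f)$ charts. For each $(i,j)$, some chart has right-hand limits satisfying $a(x_i+)=s_{ij}\,b(y_j+)$. View the pairs $(i,j)$ served by one chart as edges of a bipartite graph on $2M$ vertices. A cycle would make two products of different primes equal, so this graph is a forest. Thus $M^2\le(2M-1)\chi(f)$, and Theorem 1 applies. ∎

## 5 COVERING RATIONAL CREASES WITH FEW CHARTS

Fix finitely many distinct rational lines in the $(X,Y)$-plane, having $J$ different directions. After a rational linear change of variables, none is vertical. A line $\ell$ of *class* $j$ then has the equation $Y=m_jX+k_\ell$, where $m_1,\dots,m_J$ are distinct.

We will choose rational numbers $t\neq\tau$ and use the coordinates $x=Y-tX$ and $y=Y-\tau X$. The point of $\ell$ with abscissa $X$ has

$$x=(m_j-t)X+k_\ell,\qquad y=(m_j-\tau)X+k_\ell .\tag{2}$$

So $\ell$ is the graph of

$$y=\gamma_\ell(x)=k_\ell+s_j(x-k_\ell),\qquad s_j=\frac{m_j-\tau}{m_j-t}.$$

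Let $G$ be the bipartite gain graph whose two sides are copies of $\mathbb Q$, one for each axis. For each line $\ell$ and each $x\in\mathbb Q$, it has an edge $x\to\gamma_\ell(x)$ of the same class as $\ell$. An edge is thus a rational point together with one of our lines through it. If a potential $h$ fits an edge $x\to y$ of class $j$, then $s^{-h(x)}=s_j\,s^{-h(y)}$, which is the equation required of a chart.

We first construct potentials on graphs that look locally like $\mathbb Z^J$. We then treat finite sets of rational points, and finally whole segments.

### 5.1 Two potentials suffice on a lattice

Put $\rho=9J\cdot10^J$ and $R_0=30J\rho$. Call a gain graph *flat* if it has the following two properties.

- Every closed walk of length at most $R_0$ has gain zero.
- The ends of every walk of length at most $R_0$ are joined by a monotone walk with the same gain.

The lattice $\mathbb Z^J$, with edges $g\to g+e_j$, is flat.

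**Lemma 3.** *Suppose that some vertices of a flat graph carry labels from an ordered set of size $M$, and that distinct vertices with equal labels are at distance greater than $R_0$. Then there are two potentials that together fit every edge with a labelled endpoint. On $\mathbb Z^J$, their values at a vertex are given by a translation-invariant rule that reads only the labels within distance $R=5J\rho(M+1)$.*

*Proof.* For vertices at distance at most $10J\rho$, let $z'-z$ denote the gain of a shortest walk from $z$ to $z'$. By flatness this is well defined, it is additive whenever all three differences are defined, and $\|z'-z\|_1$ is the distance. Say that $z$ and $z'$ are *$a$-close* if $z'-z$ is defined and $\|z'-z\|_\infty\le a$.

Process the labels in order. A vertex with the current label becomes a *centre* unless it is $\rho$-close to an earlier centre. Every labelled vertex is then $\rho$-close to a centre, and no two centres are $\rho$-close. Dividing $[-5\rho,5\rho]^J$ into cubes of side $\rho$ shows that at most $10^J$ centres are $5\rho$-close to any vertex.

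When $c$ becomes a centre, give it radii $\rho_1(c),\rho_2(c)\in(\rho,2\rho)\cap(\mathbb Z+\frac12)$. Choose each in turn as small as possible subject to

$$\pm\rho_i(c)\pm\rho_{i'}(c')\ne(c'-c)_j\tag{3}$$

for all signs, all $j$, and all previously chosen radii of centres $c'$ that are $5\rho$-close to $c$, including $c'=c$. At most $8J\cdot10^J<\rho$ values are excluded, so the choice is possible.

Let $B_i(c)$ be the set of vertices that are $\rho_i(c)$-close to $c$. Put $h_i(z)=z-c$, where $c$ is the centre of least label with $z\in B_i(c)$. If there is no such centre, put $h_i(z)=0$.

Consider an edge of class $j$ with a labelled endpoint. That endpoint lies in some $B_1(c)$ and some $B_2(c)$. If $h_i$ does not fit the edge, some set $B_i(c_i)$ therefore contains exactly one endpoint. Relative to $c_i$, the midpoint of the edge then has $j$-th coordinate $\pm\rho_i(c_i)$. If this happened for both $i=1$ and $i=2$, the centres $c_1,c_2$ would be $5\rho$-close, and subtracting would contradict (3).

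Each of the $M$ rounds, and the final evaluation, looks only to distance $5J\rho$. This gives the last assertion. ∎

### 5.2 Choosing the coordinates

A rational number $z$ is *integral* at a prime $q$ if $\operatorname{ord}_q z\ge0$, and a *unit* if $\operatorname{ord}_q z=0$. We attach two primes $p_j,q_j$ to each class, with all $2J$ primes distinct.

Put $r=R_0+2$. Take lines $\ell,\ell'$ of class $j$ and lines $\ell_1,\dots,\ell_{2d}$ of other classes, with $0\le2d\le r$. Setting $t=m_j$ in

$$\gamma_{\ell_{2d}}^{-1}\gamma_{\ell_{2d-1}}\cdots\gamma_{\ell_2}^{-1}\gamma_{\ell_1}(k_\ell)-k_{\ell'}\tag{4}$$

gives a rational function of $\tau$ over $\mathbb Q$. There are finitely many of these *test functions*. Hence every sufficiently large prime $q_j$ has the following properties.

- All $m_i$ and $k_\ell$ are integral at $q_j$, and all differences $m_i-m_{i'}$ with $i\ne i'$ are units.
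- There is a residue modulo $q_j$, different from every $m_i$, at which each test function that is not identically zero takes a unit value.

We require $\tau$ to have this residue, and we require $t\equiv m_j+q_j\pmod{q_j^2}$. At $p_j$ we impose the symmetric conditions, with $(x,t)$ and $(y,\tau)$ exchanged.

The rational pairs $(t,\tau)$ meeting all these conditions are dense in $\mathbb R^2$. Indeed, take a large common denominator congruent to 1 modulo $\prod_j p_j^2q_j^2$, and choose the numerators by the Chinese remainder theorem. Fix such a pair with $t\ne\tau$. Then

$$\operatorname{ord}_{q_j}s_i=-\delta_{ij},\qquad\operatorname{ord}_{p_j}s_i=\delta_{ij}.\tag{5}$$

In particular all lines are oblique, and $s^g\ne1$ for $g\ne0$.

Let $H$ be the subgraph of $G$ that contains an edge of class $j$ exactly when its abscissa $X$ is integral at both $p_j$ and $q_j$. By (2), an edge of $H$ on a line $\ell$ of class $j$ has

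$$x\equiv k_\ell\pmod{q_j},\qquad y\equiv k_\ell\pmod{p_j}.\tag{6}$$

Denominators will supply potentials for the edges outside $H$. The next two lemmas show that $H$ is nearly flat.

**Lemma 4.** *Let $z,z'$ be vertices on the same side of $G$, incident to edges of $H$ on lines $\ell,\ell'$ of class $j$. Suppose they are joined by a monotone walk along lines $\ell_1,\dots,\ell_{2d}$, none of class $j$, with $2d\le r$. Then $\ell=\ell'$, and for every $i$ the lines $\ell_{2i-1}$ and $\ell_{2i}$ cross at a point of $\ell$.*

*Proof.* By symmetry, assume that $z,z'$ lie on the $x$-side. Set $t=m_j$, regard $\tau$ as an indeterminate, and define

$$x_0=k_\ell,\qquad x_i=\gamma_{\ell_{2i}}^{-1}\gamma_{\ell_{2i-1}}(x_{i-1})\in\mathbb Q(\tau).$$

Reducing the actual walk modulo $q_j$ and using (6), we see that the test function $x_d-k_{\ell'}$ vanishes at the chosen residue. It is therefore identically zero, so $x_d=k_{\ell'}$.

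We claim that no $x_i$ has a pole. A finite pole can only occur at $\tau=m_a$ for some class $a$. Only a step of class $a$ from the $y$-side to the $x$-side divides by $m_a-\tau$. If the walk has no such step, compute $x_i$ starting from the constant $x_0$. Otherwise, by monotonicity, the reversed walk has no such step, and we compute $x_i$ starting from the constant $x_d$. In both cases there is no pole at $m_a$. There is none at infinity either, because the coefficients of each affine map $\gamma_{\ell_{2i}}^{-1}\gamma_{\ell_{2i-1}}$ stay bounded as $\tau\to\infty$.

Thus every $x_i$ is constant. By (2), the point of $\ell_{2i-1}$ with $x=x_{i-1}$ and the point of $\ell_{2i}$ with $x=x_i$ do not depend on $\tau$. They have the same value of $Y-\tau X$ for all $\tau$, so they coincide. It follows that $k_{\ell'}=x_d=\dots=x_0=k_\ell$. Each of these common points satisfies $Y-m_jX=k_\ell$ and so lies on $\ell$. Finally, $\ell_{2i-1}$ and $\ell_{2i}$ are not parallel, because the walk is monotone. ∎

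The case $d=0$ shows that each vertex has at most one edge of $H$ in each class.

**Lemma 5.** *Every walk in $H$ of length at most $r$ can be replaced by a monotone walk in $H$ with the same ends and the same gain, using only lines of the original walk.*

*Proof.* We first describe a move. Suppose three consecutive edges of a walk in $H$ lie on lines $\ell,\ell_1,\ell_2$ of distinct classes through a common point $P$. When $x$ and $y$ are measured from $P$, each of the three maps $\gamma$ is multiplication by its slope. Following the lines in the order $\ell_2,\ell_1,\ell$ therefore gives the same endpoint and the same gain.

On each of the three lines, this move multiplies $X-X_P$ by a ratio of the slopes of the other two. By (5), that ratio is a unit at the two primes of the line in question. The abscissa $X_P$ is integral at all our primes, since it is a difference of intercepts divided by some $m_i-m_{i'}$. So the new edges belong to $H$.

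Now take a walk that is not monotone. Choose a shortest subwalk whose first and last edges have the same class and opposite directions, and let its lines be $\ell,\ell_1,\dots,\ell_{2d},\ell'$. By minimality, its interior is monotone and avoids that class. Lemma 4 gives $\ell=\ell'$ and allows us to move $\ell$ past the pairs $(\ell_{2i-1},\ell_{2i})$ one at a time. The walk then traverses one edge and immediately returns along it. Delete these two steps and repeat. ∎

### 5.3 Finite sets of rational points

**Lemma 6.** *Let $v\ge2$, and let $\mathcal E$ be a finite set of edges of $G$ in which no point of the plane occurs with more than $v$ lines. Then $v+4$ potentials together fit $\mathcal E$.*

*Proof.* **Edges outside $H$.** Put $d_q(z)=\max(0,-\operatorname{ord}_qz)$ and consider the two potentials

$$z\mapsto\big(d_{q_i}(z)\big)_{i\le J},\qquad z\mapsto\big(-d_{p_i}(z)\big)_{i\le J}.$$

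Along an edge of class $j$, their coordinates $i\ne j$ do not change, because $\gamma_\ell$ has unit slope and integral intercept at $p_i$ and $q_i$. If $X$ is not integral at $q_j$, then (2) gives $d_{q_j}(y)=d_{q_j}(x)+1$, so the first potential fits. If $X$ is not integral at $p_j$, the second one fits.

**Making $H$ flat.** Call a connected component of the subgraph of $H$ formed by some set of classes a *piece*. Lemma 5 holds within each piece.

Suppose a piece has a closed walk of length at most $R_0$ with gain $g\ne0$. Then every vertex of the piece has a monotone closed walk of gain $g$. To pass from one vertex to a neighbour, add the connecting edge at both ends and apply Lemma 5; the walk in question has length $\|g\|_1+2\le r$.

Start with the components of $H$. In each piece that has such a walk, choose a class $j$ with $g_j\ne0$ and discard all edges of class $j$ in that piece. Repeat with the resulting components. After at most $J$ rounds, we have vertex-disjoint flat pieces. Give the endpoints of the edges in $\mathcal E$ distinct labels. By Lemma 3, two potentials fit all edges of $\mathcal E$ that remain in these pieces.

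**Discarded edges.** Suppose a vertex $z$ has three discarded edges. They have distinct classes, so they were discarded in different rounds. Let the first two lie on $\ell$ and $\ell'$, and let $P=\ell\cap\ell'$.

In the round of the third edge, $z$ had a monotone closed walk of length at most $R_0$ and gain $g\ne0$ that avoided the classes of $\ell$ and $\ell'$. Apply Lemma 4 to this walk, once with $\ell$ and once with $\ell'$. It shows that all lines of the walk pass through $P$. The walk therefore multiplies $z-z_P$ by $s^g\ne1$, where $z_P$ is the corresponding coordinate of $P$. Since it is closed, $z=z_P$.

The edges at $z$ on $\ell$ and $\ell'$ now form a monotone closed walk of length two. By Lemma 4, every other edge of $H$ at $z$ also lies on a line through $P$. All edges of $H$ at $z$ thus represent the point $P$, and at most $v$ of them belong to $\mathcal E$.

Hence the discarded edges of $\mathcal E$ form a bipartite multigraph of maximum degree at most $v$. By König's edge-colouring theorem, it is a union of $v$ matchings. Each matching is fitted by one potential. The total is $2+2+v$. ∎

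### 5.4 Whole segments

**Theorem 2.** *Let $E_\ell\subset\ell$ be compact subsets of finitely many rational lines with $J$ directions, such that no point lies in more than $v\ge2$ of them. There is a dense set of linear coordinate systems $(x,y)$ in which all the lines are oblique and the following holds. There are $v+8$ pairs $(h,h')$ of step functions $\mathbb R\to\mathbb Z^J$ such that, for each $\ell$ of class $j$, every point of $E_\ell$ has a neighbourhood in the plane on which one of the pairs satisfies*

$$h'(y)-h(x)=e_j.\tag{7}$$

*Proof.* Use the coordinates of Section 5.2. Rescaling $x$ and $y$ does not affect the conclusion, so these give a dense set of coordinate systems. Write $\gamma_\ell(x)=s_jx+b_\ell$. By compactness, each $E_\ell$ has a compact neighbourhood $E^+_\ell$ in $\ell$ such that still no point lies in more than $v$ of these sets.

Choose constants in the following order.

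1. A posit integer $D$ with $D/(s^g-1)\in\mathbb Z$ whenever $0<\|g\|_1\le R_0$.
2. A positive multiple $D'$ of $D$ with $s_jD'/D\in\mathbb Z$ for all $j$, and the number $\varepsilon=1/\big(3D'\max(1,\max_j|s_j|)\big)$.
3. An integer $M$ with $1/(M|s^g-1|)\le\varepsilon$ whenever $0<\|g\|_1\le R_0$. Let $R$ be the radius given by Lemma 3 for $M$ labels.
4. A positive integer $\xi$ with $\xi s^gb_\ell\in\mathbb Z$ for all $\ell$ and all $\|g\|_1\le R+R_0$. We take $\xi$ so large that moving a point of $E_\ell$ along $\ell$ by $\varepsilon/\xi$ in the $x$-coordinate keeps it in $E^+_\ell$.

**Four pairs from the lattice.** For $\theta\in\{0,\sqrt2\}$ and $z\in\mathbb R$, define

$$\omega_z(g)=\big\lfloor M\{\xi s^gz+\theta\}\big\rfloor\qquad(g\in\mathbb Z^J),$$

where $\{\cdot\}$ is the fractional part. Label the site $g$ with $\omega_z(g)$ if no other site within distance $R_0$ has the same value, and leave it unlabelled otherwise. Lemma 3 gives potentials $h_1^z,h_2^z$ on $\mathbb Z^J$. Put $h_{i,\theta}(z)=h_i^z(0)$.

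The value $h_{i,\theta}(z)$ depends only on the numbers $\omega_z(g)$ with $\|g\|_1\le R+R_0$. So $h_{i,\theta}$ is a step function. Its discontinuities are rational if $\theta=0$ and irrational if $\theta=\sqrt2$. Our first four pairs are $(h_{i,\theta},h_{i,\theta})$.

Take $(x,y)\in E_\ell$, with $\ell$ of class $j$. The numbers $x$ and $y=\gamma_\ell(x)$ are both rational or both irrational. We can therefore choose $\theta$ so that $h_{1,\theta}$ and $h_{2,\theta}$ are locally constant at both. By the choice of $\xi$,

$$\omega_y(g)=\omega_x(g+e_j)\qquad\text{for }\|g\|_1\le R+R_0 .$$

Hence $h_{i,\theta}(y)=h_i^x(e_j)$. If the site $0$ is labelled for $\omega_x$, one of $h_1^x,h_2^x$ fits the edge $0\to e_j$, and (7) holds near $(x,y)$.

**The remaining points.** If the site $0$ is unlabelled, then $\xi(s^g-1)x$ is within $1/M$ of an integer for some $g$ with $0<\|g\|_1\le R_0$. So there is $x_0\in(D\xi)^{-1}\mathbb Z$ with $|x-x_0|\le\varepsilon/\xi$.

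Put $y_0=\gamma_\ell(x_0)$. Both $x_0$ and $y_0$ lie in $\Lambda=(D'\xi)^{-1}\mathbb Z$, and both $|x-x_0|$ and $|y-y_0|$ are at most $1/(3D'\xi)$. Rounding each coordinate to the nearest element of $\Lambda$ therefore sends a neighbourhood of $(x,y)$ to $(x_0,y_0)\in E_\ell^+$.

Apply Lemma 6 to the finite set of edges given by the points of $E_\ell^+\cap\Lambda^2$, over all $\ell$. Composing each of its $v+4$ potentials with rounding, on each of the two axes, gives the remaining pairs. ∎

Because (7) holds on open sets and does not involve the numerical slopes, the conclusion survives perturbation, including perturbation to irrational lines.

**Corollary 1.** *In each coordinate system given by Theorem 2 there is $\eta>0$ with the following property. Let $\tilde s_1,\dots,\tilde s_J$ be any nonzero reals, and let $f$ be PL on $[0,1]^2$. Suppose that all but finitely many points of each crease of $f$ lie within $\eta$ of a set $E_\ell$ whose class $j$ has $\tilde s_j$ equal to the slope of that crease. Then*

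$$K(f)\le144(v+8)+1.$$

*Proof.* By compactness, there is $\eta>0$ such that every point within $\eta$ of $E_\ell$ satisfies (7) for one of the pairs. The charts $(\tilde s^{-h},\tilde s^{-h'})$ then show that $\chi(f)\le v+8$. Apply Theorem 1. ∎

## 6 CONVERSION EFFICIENCY

### 6.1 Two inputs

**Theorem 3.** *Fix a feedforward ReLU architecture with two inputs and one output, of any depth and any layer widths. There is an open and dense set of weights and biases $w$ for which $K(f_w)\le1585$.*

*Proof.* We show that every nonempty open set $U$ of parameters contains a nonempty open set on which the bound holds. The union of these smaller sets is open and dense.

Order the hidden neurons by layer. Fix an on/off pattern $\sigma$ for all of them. With this pattern imposed, the preactivation of neuron $\nu$ is an affine form $A_{\nu,\sigma}$ in the input. Its coefficients are integer polynomials in $w$.

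Let $S_{\nu,\sigma}(w)$ be the set of inputs at which $A_{\nu,\sigma}=0$ and every $A_{\mu,\sigma}$ is nonnegative or nonpositive according as $\mu$ is on or off in $\sigma$. This set is closed and convex. On it, all the forms $A_{\mu,\sigma}$ equal the true preactivations.

The creases of $f_w$ are covered by the sets $S_{\nu,\sigma}(w)$ with $A_{\nu,\sigma}$ nonconstant. To see this at a point of a crease, take the first neuron whose output is not affine near that point. Its preactivation is locally a nonconstant affine form that vanishes there.

Choose a rational $w_0\in U$ with two properties.

(a) A gradient $\nabla A_{\nu,\sigma}$ vanishes at $w_0$ only if it vanishes for all $w$. Two such gradients are parallel at $w_0$ only if they are parallel for all $w$.

(b) At no input do three hidden neurons have zero preactivation.

Property (a) excludes a proper algebraic set. For the standard property (b), compare Hanin and Rolnick (2019). Fix $\sigma$ and three neurons. The constant terms of their forms depend unitriangularly on their three biases, while the gradients do not depend on the biases. Three such equations in two unknowns have a solution only for a null set of biases. The excluded parameters thus form a semialgebraic null set, which is nowhere dense.

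For each line $\ell$, let $E_\ell$ be the union of the sets $S_{\nu,\sigma}(w_0)\cap[-1,2]^2$ for which $A_{\nu,\sigma}$ is nonconstant and vanishes on $\ell$. Only finitely many lines occur, and they are rational.

No point lies in more than three of the sets $E_\ell$. Indeed, by (b) at most two neurons vanish at the point, and the states of all other neurons are determined there. The earlier of the two contributes at most one line. The later contributes at most two, one for each state of the earlier.

Theorem 2 with $v=3$ now gives a coordinate map $T$ as close to the identity as we wish. Changing only the first-layer weights gives parameters $w_1$ with $f_{w_1}=f_{w_0}\circ T^{-1}$. We choose $T$ so that $w_1\in U$ and $T^{-1}[0,1]^2\subset[-1,2]^2$.

The sets $S_{\nu,\sigma}(w)\cap[0,1]^2$ are defined by closed conditions on a compact square. For $w$ near $w_1$, each of them is therefore empty or lies within $\eta$ of the corresponding set for $w_1$. By (a), constant forms stay constant, and forms in one parallel class keep a common slope $\tilde s_j(w)$. This slope is finite and nonzero near $w_1$.

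Corollary 1 thus applies to every $w$ near $w_1$, and gives $K(f_w)\le144\cdot11+1=1585$. ∎

For an individual function with rational creases, it is enough to perturb the coordinates. The next theorem covers every network with rational weights, however degenerate.

**Theorem 4.** *Let $f:\mathbb R^2\to\mathbb R$ be PL, with all creases on rational lines. For every $T$ in an open and dense subset of $\mathrm{GL}_2(\mathbb R)$,*

$$\frac{v-2}{4}\ \le\ K(f\circ T)\ \le\ 144v+1441,$$

*where $v$ is the valence of $f\circ T$ on the unit square.*

*Proof.* We may restrict to the open dense set of $T$ for which no crossing point of two crease lines lies on the boundary of $T[0,1]^2$. On this set, $\max(2,v)$ is locally constant.

Near a given $T_0$, choose a compact neighbourhood of $T_0[0,1]^2$ that contains no further crossing points. Let $E_\ell$ be the union of the creases on $\ell$, intersected with this neighbourhood. Theorem 2 supplies coordinate maps arbitrarily close to $T_0^{-1}$. Linear maps preserve parallelism, so Corollary 1 applies to all $T$ near the inverse of such a map. The upper bound follows from $\max(2,v)+8\le v+10$.

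For the lower bound, assume $v\ge3$ and take a point where $v$ crease lines meet. It is interior to the square, and at least $v-2$ of the lines are oblique. Near this point, a chart is constant on each of the four open quadrants, so it fits at most four slopes. Hence $\chi(f\circ T)\ge(v-2)/4$, and Theorem 1 applies. ∎

### 6.2 Three or more inputs

**Theorem 5.** *Let $n\ge3$ and*

$$f(x)=c_0+\sum_{j=1}^Nc_j\,(w_j\cdot x+b_j)_+ .$$

*Suppose that $c_1,\dots,c_N$, all entries of the matrix $(w_{jp})$, and all its $2\times2$ minors are nonzero. If all $N$ hyperplanes $w_j\cdot x+b_j=0$ meet the open unit cube, then $K(f)\ge N/(2^n-1)$. If one axis-parallel line crosses all of them inside the open cube, then $K(f)=N$.*

*Proof.* Take a representation with inner functions $\phi_{qp}$. Suppose a line parallel to the $x_n$-axis crosses $N'$ of the hyperplanes inside the open cube. The crossing heights are distinct nonconstant affine functions of $x_1,\dots,x_{n-1}$. After a small translation of the line, each crossing point therefore lies on only one hyperplane, and all inner functions are locally affine there.

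At the crossing with hyperplane $j$, some term $q$ must bend along that hyperplane. So $(\phi'_{qp}(x_p))_{p\le n}$ is a nonzero multiple of $w_j$. The first two entries of this vector are constant along the line, and they determine $w_{j1}/w_{j2}$. These ratios are distinct, so each term serves at most one crossing. Thus $K(f)\ge N'$, and the same holds for the other axes. Together with $K(f)\le N$, this proves the second assertion.

For the first, shrink the cube slightly so that every hyperplane still meets its interior and none contains a vertex. Each hyperplane then crosses one of the $2^n-1$ edges of a fixed spanning tree of this smaller cube. Some edge is crossed by at least $N/(2^n-1)$ hyperplanes. ∎

The hypotheses of the second assertion hold on a nonempty open set of parameters. So Theorem 3 has no analogue for any $n\ge3$, even with one hidden layer.

## 7 CONCLUSION

With two inputs, a generic ReLU network of any size can be put into Kolmogorov's form exactly, with finitely many knots and a bounded number of terms. Its complexity moves entirely into the univariate functions. For rational creases in generic coordinates, the only obstruction is local, and the number of terms is of the order of the valence. With three or more inputs, the width of a two-layer KAN must grow with the network, and extra knots cannot prevent this.

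### 7.1 Limitations and Future Work

"Generic" here means open and dense. We have not proved that the parameters in Theorem 3 have full Lebesgue measure. The last step of Section 5 uses exact rational arithmetic, and the neighbourhoods it produces are very small. By Theorem 1, the almost-everywhere version is equivalent to a bound on $\chi$.

Our bounds concern the number of univariate functions. The number of knots is finite but enormous, so the construction does not save parameters. Finding the tradeoff between terms and knots would show how much of the result can be used in practice.

We did not optimize the constant 1585. Whether Kolmogorov's five terms suffice is open.
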